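# Autocovariances, AR-orders and generic identifiability for centred Markov regime-switching autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much of a Markov regime-switching autoregression can be recovered from its autocovariances. We consider mean-square stable models with zero intercepts, $K\ge2$ regimes and regime-specific orders $q_1,\dots,q_K$, not all zero. Our results hold outside a Lebesgue-null set of parameters. The autocovariances have exact ARMA orders $N=\sum_jq_j$ and $N-\min_jq_j$, so the partial autocorrelations never cut off. If every order is at least $K+1$, only finitely many such models with no more parameters share these autocovariances, and all of them have $K$ regimes. For a common order this threshold is sharp. If every order is at least $10K^7$, there is only one, up to relabelling. Second moments then determine the number of regimes, their orders, coefficients and variances, and the transition matrix.

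**Key words:** ARMA representation, Generic identifiability, Markov regime-switching models, Partial autocorrelation, Yule–Walker equations.

## 1. Introduction

A Markov regime-switching autoregressive (MSAR) model (Hamilton, 1989) lets a hidden Markov chain choose among $K$ autoregressions. Khalili and Stephens (2021) allow each regime its own order $q_j$, and estimate these orders by regularized likelihood. To obtain an upper bound for them, they use the partial autocorrelation function (PACF). Their Section 2 asserts that the population PACF vanishes beyond $\max_jq_j$, and remarks that the sample PACF says little about the individual orders. This raises a question: *what does the PACF of an MSAR model determine about its regimes?* We show that, generically, it does not vanish beyond any lag, and that for long enough lags it determines the whole model up to scale.

It is known that MSAR processes have ARMA autocovariances. Zhang and Stine (2001) and Francq and Zakoïan (2001) bounded the ARMA orders from above, which gives a lower bound on $K$. The possible failure of the PACF cut-off is implicit in their formulas. Cavicchioli (2014) sharpened the bounds for observations uncorrelated with the regime. Francq and Zakoïan (2002) obtained ARMA representations for powers of the process, and Boubacar Maïnassara et al. (2025, 2026) studied estimation when the errors are merely uncorrelated. Identifiability results such as those of Balsells-Rodas et al. (2026) use the entire law of the process. We know of no earlier proof that the autocovariances of a scalar series identify the switching parameters.

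For generic stable models with zero intercepts, our contributions are the following.

1. We find the exact ARMA orders. The autoregressive order is the *sum* of the $q_j$.

2. We show that the autocovariances identify all parameters up to finitely many possibilities when $\min_jq_j\ge K+1$. For a common order, this condition is also necessary.

3. We show that, when $\min_jq_j\ge10K^7$, every different zero-intercept MSAR model with the same autocovariances has more parameters.

The use of algebraic genericity follows Allman et al. (2009) for latent structure models and Améndola and Pham (2019) for moving average autocovariances. The uniqueness proof also borrows initial forms from tropical geometry (Maclagan and Sturmfels, 2015) and the comparison of polynomial bases from linear systems theory (Forney, 1975).

Section 2 describes the model, Section 3 states the theorems, and Section 4 applies them to model selection. Section 5 discusses limitations. All proofs are in the Supplement that follows.

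## 2. Centred MSAR models, and their Yule–Walker equations

Let $S_t$ be a stationary Markov chain on $\{1,\dots,K\}$ with transition matrix $P$ and marginal law $\pi$. Let
$$Y_t=\sum_{l=1}^{q_{S_t}}\theta_{S_t,l}Y_{t-l}+\nu_{S_t}^{1/2}\varepsilon_t, \tag{2.1}$$
where the $\varepsilon_t$ are i.i.d., independent of the chain, with mean zero and variance one. Gaussianity is not needed. Put
$$a_j(z)=1-\sum_{l=1}^{q_j}\theta_{jl}z^l=\sum_{l=0}^{q_j}a_{jl}z^l,\qquad w_j=\pi_j\nu_j,\qquad N=\sum_jq_j,\qquad q_{\min}=\min_jq_j .$$
We call $\mathbf q=(q_1,\dots,q_K)$ the *type* of the model. The parameter $\Phi=(P,\theta,w)$ has $d=N+K^2$ free coordinates, counting the off-diagonal entries of $P$.

Let $q=\max(1,q_1,\dots,q_K)$, and let $B_j$ be the $q\times q$ companion matrix of regime $j$. We call $\Phi$ *admissible* if $P$ is irreducible and stochastic, all $w_j>0$, and the operator
$$\mathcal T:(C_j)_j\mapsto\Big(\sum_iP_{ij}B_jC_iB_j^\top\Big)_j$$
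has spectral radius below one. Then (2.1) has a unique causal stationary solution with finite variance, and its autocovariances $\gamma(h)$ decay geometrically (Francq and Zakoïan, 2001).

**Yule–Walker equations:** Define row vectors $g_h$ by $g_h(j)=E[Y_tY_{t-h}1\{S_t=j\}]$. Multiplying (2.1) by $Y_{t-h}1\{S_t=j\}$ and using the Markov property gives
$$\sum_{l=0}^{q_j}a_{jl}\big(g_{|h-l|}P^{\min(h,l)}\big)_j=w_j1\{h=0\},\qquad \gamma(h)=g_h\mathbf 1,\qquad h\ge0. \tag{2.2}$$
The equations with $h\le q$ form a square linear system, and the others form a recursion. Call a complex $\Phi$ with $P\mathbf 1=\mathbf 1$ *regular* if this system is nonsingular.

Admissible points are regular. Indeed, a solution of the homogeneous system gives the fixed point $C_j=[(g_{|r-s|}P^{\min(r,s)})_j]_{0\le r,s<q}$ of $\mathcal T$, so it must vanish. Thus each $\gamma(h)$ is a rational function of $\Phi$ over $\mathbb Q$, defined at every regular point.

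If the rows of $P$ are equal, or the regimes share their coefficients, then (2.2) sums to ordinary Yule–Walker equations and the PACF vanishes beyond $\max_jq_j$. Otherwise it need not. Take $K=2$, $\mathbf q=(1,1)$, $\theta_{11}=-\theta_{21}=1/2$, $\nu_1=\nu_2$ and $P_{11}=P_{22}=0.9$. Then $\gamma(1)=0$ and $\gamma(2)=0.2\gamma(0)$, so the lag-two PACF is $0.2$.

## 3. Theoretical study

**Notation:** A parameter, or a part of one, is *generic* if its free coordinates are algebraically independent over $\mathbb Q$. Lebesgue-almost every parameter of each type is generic.

A *rival* of $\Phi$ is an admissible $\Phi'$ with the same autocovariances and with $d'\le d$ parameters. Subject to this count, it may have any number of regimes and any orders, and it is not assumed generic. With $e_j$ the coordinate vectors, set
$$A(z)=\big[a_1(zP)e_1,\ \dots,\ a_K(zP)e_K\big],\qquad \Delta(z)=\det A(z). \tag{3.1}$$

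**Main results:** We begin with the exact second-order structure.

**Theorem 1.** *Let $\Phi$ be generic and admissible. Then*
$$f(z):=\sum_{h\in\mathbb Z}\gamma(h)z^h=\frac{\Theta(z)}{\Delta(z)\Delta(1/z)}$$
*without cancellation. Here $\Delta$ has degree $N$, and $\Theta(z)=\Theta(1/z)$ is a Laurent polynomial of degree exactly $N-q_{\min}$. If $K\ge2$ and $N\ge1$, the PACF is non-zero at infinitely many lags.*

With two regimes the ARMA orders are $q_1+q_2$ and $\max(q_1,q_2)$, so both regime orders can be read off from them. The next result concerns the parameters.

**Theorem 2.** *Let $K\ge2$, and let $\Phi$ be generic and admissible.*

(i) *If $q_{\min}\ge K+1$, the Jacobian of $(\gamma(0),\dots,\gamma(2N))$ has full rank $d$ at $\Phi$. Moreover, $\Phi$ has finitely many rivals, and each is generic with the same $K$, $N$ and $q_{\min}$.*

(ii) *If $q_1=\dots=q_K=q\le K$, then $\Phi$ lies on a manifold of rivals of dimension at least $(K-1)(K+1-q)$.*

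Under (i), the autocovariances already determine all the orders if $K=2$ or if the true orders are equal. For long lags, no ambiguity remains.

**Theorem 3.** *Let $K\ge2$, and let $\Phi$ be generic and admissible with $q_{\min}\ge10K^7$. Then every rival of $\Phi$ is obtained by relabelling its regimes.*

The PACF is equivalent to $\gamma/\gamma(0)$. Hence these conclusions also hold for the PACF, up to a common factor in the variances.

Some restriction such as $d'\le d$ is unavoidable. Split regime $j$ into two, selected by an independent fair coin, with first coefficients $\theta_{j1}\pm\eta$. This replaces $w_j$ in (2.2) by $w_j+\eta^2(g_0P)_j$. For small $\eta$, lowering $\nu_j$ restores the original autocovariances.

## 4. Choice of the number of regimes and the AR-orders

Fix a finite list of types containing the true one, and let $L$ be twice the largest $N$ in the list. Write $\boldsymbol\gamma=(\gamma(0),\dots,\gamma(L))$, and let $\widehat{\boldsymbol\gamma}$ be an estimate from $n$ observations. Over admissible parameters of the listed types, let $\widehat\Phi$ minimize, to within one,
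$$n\|\widehat{\boldsymbol\gamma}-\boldsymbol\gamma(\Phi')\|^2+d'\log n .$$

**Corollary 1.** *Suppose that the true $\Phi$ satisfies the conditions of Theorem 3, and that $\widehat{\boldsymbol\gamma}-\boldsymbol\gamma(\Phi)=O_p(n^{-1/2})$. Then, up to relabelling, $\widehat\Phi$ has the true type with probability tending to one, and $\widehat\Phi-\Phi=O_p(n^{-1/2})$.*

## 5. Summary and discussion

For generic centred MSAR models with $K\ge2$, the PACF has no cut-off that could mark the maximal order. It does carry enough information to recover the hidden structure, up to finite ambiguity from order $K+1$ and uniquely for long lags.

The constant $10K^7$ comes from the proof and is far above the orders used in practice. We conjecture that $q_{\min}\ge K+2$ suffices for uniqueness. Our results do not cover switching intercepts, zero transition probabilities, or zero coefficients at lags below $q_j$. They also give no bound on the variance of $\widehat\Phi$, which may be much larger than that of a likelihood estimator.

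## Supplement

### S1. Preliminaries

For any polynomials $a=(a_1,\dots,a_K)$, define $A$ and $\Delta=\Delta(a)$ by (3.1). Let $\Delta_i=\Delta_i(a)$ be the same determinant with its $i$th column replaced by $\mathbf 1$. It does not involve $a_i$, and $A^{-1}\mathbf 1=(\Delta_i/\Delta)_i$.

For non-negative integers $\mathbf l=(l_1,\dots,l_K)$, put $M(\mathbf l)=\det[P^{l_1}e_1,\dots,P^{l_K}e_K]$. Define $M_i(\mathbf l)$ by replacing the $i$th column by $\mathbf 1$.

**Lemma 1.** *Let $P$ be generic.*

(a) *Its eigenvalues $\lambda_1,\dots,\lambda_K$ are distinct and non-zero. For each $j$, any $K$ of the vectors $P^le_j$, $l\ge0$, are linearly independent.*

(b) *All $M(\mathbf l)$ and $M_i(\mathbf l)$ are non-zero. So is $M(\mathbf l)$ with its $i$th column replaced by $P^{l_j+1}e_j$, for $j\ne i$.*

(c) *Let the $a_j$ be non-zero polynomials over any extension of $\mathbb Q(P)$. Then $\Delta(a)$ has the same degree and the same order of vanishing at zero as $\prod_ja_j$. The same holds for $\Delta_i(a)$ and $\prod_{j\ne i}a_j$. The roots of the $a_j$ are algebraic over the field generated by $P$ and the roots of $\Delta(a)$.*

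*Proof.* Each assertion in (a) and (b) says that a polynomial in $P$ is non-zero, so one example suffices.

For (a), take an irreducible birth–death chain close to $I$, with $j$ an end state. Its eigenvalues are distinct and positive, and $e_j$ is a cyclic vector. Generalized Vandermonde matrices with distinct positive nodes are nonsingular.

For $M$ and $M_i$, take $P=I$. For the last determinant in (b), let $P$ be the identity outside an invertible block on $\{i,j\}$ with $P_{ij}\ne0$.

The first two statements of (c) follow from (b) and multilinearity. In particular, for bounded degrees, $a\mapsto\Delta(a)$ is a morphism from a product of projective spaces to a projective space. It pulls back $\mathcal O(1)$ to the ample bundle $\mathcal O(1,\dots,1)$, so it is finite. This gives the last statement. ∎

Let $\Pi_r$ be the spectral projections of $P$, and put
$$F_+(z)=\sum_{h\ge0}g_hz^h,\qquad F_-(z)=\sum_{h\ge1}g_hP^{-h}z^{-h}.$$

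**Lemma 2.** *Let $(P,\theta)$ be generic and $w\in\mathbb C^K$ arbitrary. Then $F_\pm$ are rational in $z$ and linear in $w$, and $\Delta F_+$ is polynomial of degree at most $N$. Set $F=F_++F_-$, $f=F\mathbf 1$ and $W=FA$. Then:*

(a) *$F(z)\Pi_r=F(1/(\lambda_rz))\Pi_r$ for every $r$;*

(b) *$W(\infty)=w$, and $W(z)\prod_r\prod_\zeta\{z-1/(\lambda_r\zeta)\}$ is polynomial, where $\zeta$ runs over the roots of $\Delta$ with multiplicity;*

(c) *$f\Delta=\sum_jW_j\Delta_j$.*

*Proof.* By (2.2), the $j$th entry of $F_+A$ is a polynomial of degree at most $q_j$. By Lemma 1(b),
$$A(z)=\{A_\infty+O(1/z)\}\operatorname{diag}(z^{q_j}),\qquad A_\infty\text{ invertible}. \tag{S.1}$$
Hence $\Delta F_+$ is polynomial, and $F_+$ is bounded at infinity. The identity
$$F_-(z)=\sum_r\{F_+(1/(\lambda_rz))-g_0\}\Pi_r$$
gives (a) and the location of the poles in (b). For $h\ge0$, the coefficient of $z^h$ in the expansion of $W_j$ at infinity is the left side of (2.2). Thus $W(\infty)=w$. Finally, (c) says that $F\mathbf 1=WA^{-1}\mathbf 1$. ∎

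We also use the regular points with $P=I$, all $w_j=1$, and $a_j(z)=\prod_{\rho\in\Lambda_j}(1-\rho z)$, where the $N$ numbers $\rho$ are distinct and lie in $(0,1)$. There (2.2) decouples, and $g_h(j)$ is the ordinary AR autocovariance $r_j(h)=r_j(-h)$. The residue theorem gives
$$r_j(h)=\sum_{\rho\in\Lambda_j}\kappa_\rho\rho^h\quad(h\ge1-q_j),\qquad \kappa_\rho^{-1}=\prod_{\sigma\in\Lambda_j\setminus\{\rho\}}(1-\sigma/\rho)\prod_{\sigma\in\Lambda_j}(1-\sigma\rho). \tag{S.2}$$

### S2. Proof of Theorem 1

The Hankel matrix $[\gamma(r+s-1)]_{1\le r,s\le N}$ is nonsingular at the points (S.2), by its Vandermonde factorization. It is therefore nonsingular at every generic point.

If a factor of $\Delta$ cancelled in $F_+\mathbf 1$, this function would be a ratio of polynomials of degree at most $N-1$. The resulting recursion for $\gamma(h)$, $h\ge N$, would make the Hankel matrix singular. Hence, for every generic real or complex $\Phi$,
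$$\Delta\text{ is the exact denominator of }\textstyle\sum_{h\ge0}\gamma(h)z^h. \tag{S.3}$$
Since $\Delta F_+\mathbf 1=\sum_j(F_+A)_j\Delta_j$, it also follows that
$$\Delta,\Delta_1,\dots,\Delta_K\text{ have no common root}. \tag{S.4}$$

For admissible $\Phi$, geometric decay and (S.3) place the roots of $\Delta$ outside the closed unit disc. So the poles of $F_+(z)\mathbf 1$ and $F_+(1/z)\mathbf 1$ are disjoint, and none cancels in $f$. By Lemma 2,
$$\lim_{z\to\infty}z^{q_{\min}}f(z)=\sum_{j:\,q_j=q_{\min}}\frac{w_jM_j(\mathbf q)}{a_{jq_j}M(\mathbf q)} .$$
This is non-zero by genericity, so $\Theta$ has degree $N-q_{\min}$. If $K\ge2$ and $N\ge1$, that degree is positive. The autocovariances are then not those of a finite autoregression, and the PACF cannot vanish eventually. ∎

### S3. Proof of Theorem 2

**Step 1: reduction to a linear system.** First let all orders equal $q=K+1$. At a point (S.2), consider a tangent vector $(Q,\dot\theta,\dot w)$, with $Q\mathbf 1=0$, that annihilates every $\gamma(h)$. We show that it is zero for suitable sets $\Lambda_j$.

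Put $g_{-h}=g_hP^{-h}$ and $u_j(h)=\dot g_h(j)$. Differentiating (2.2) and this definition gives
$$\sum_la_{jl}u_j(h-l)+\sum_l\dot a_{jl}r_j(h-l)+\sum_iQ_{ij}\sum_ll\,a_{jl}r_i(h-l)=0,\qquad h\ge1, \tag{S.5}$$
$$u_j(h)-u_j(-h)=h\sum_{i\ne j}\{Q_{ij}r_i(h)-Q_{ji}r_j(h)\},\qquad1\le h\le K. \tag{S.6}$$
By (S.2) and (S.5), $u_j$ is an exponential polynomial on $h\ge-K$. For $i\ne j$, its part with bases in $\Lambda_i$ is $Q_{ij}U_{ij}$, where
$$U_{ij}(h)=\sum_{\rho\in\Lambda_i}\kappa_\rho\rho^h\sum_{\sigma\in\Lambda_j}\frac{\sigma}{\rho-\sigma}.$$
The condition $\sum_ju_j=0$ determines the remaining part, so
$$u_j=\sum_{i\ne j}(Q_{ij}U_{ij}-Q_{ji}U_{ji}). \tag{S.7}$$
Define $\Omega_{ij}=\big(U_{ij}(h)-U_{ij}(-h)-hr_i(h)\big)_{h=1}^K$. Then (S.6) becomes
$$\sum_{i\ne j}(Q_{ij}\Omega_{ij}-Q_{ji}\Omega_{ji})=0,\qquad j=1,\dots,K. \tag{S.8}$$

**Step 2: choice of the roots.** Take distinct $x_1,\dots,x_K,y_1,\dots,y_K$ in $(0,1)$, and let
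$$\Lambda_j=\{x_1+\epsilon j,\dots,x_K+\epsilon j,\ y_j\}.$$
As $\epsilon\to0$,
$$\epsilon\,\Omega_{ij}\to\frac1{i-j}\sum_{s=1}^K\beta_{is}v_s,\qquad \beta_{is}=\frac1{(1-y_i/x_s)(1-y_ix_s)}.$$
Here $v_s$ is a non-zero multiple of $(x_s^h-x_s^{-h})_{h=1}^K$ that does not depend on $i$ or $j$. The $v_s$ form a basis, because $(x^h-x^{-h})/(x-x^{-1})$ is a monic polynomial of degree $h-1$ in $x+x^{-1}$. The limit of (S.8) is therefore
$$\sum_{i\ne j}\frac{Q_{ij}\beta_{is}+Q_{ji}\beta_{js}}{i-j}=0\qquad\text{for all }j,s.$$
Now let $y_i\to x_i$ for every $i$. Then $|\beta_{ss}|\to\infty$, while the other $\beta_{is}$ stay bounded. After division by $\beta_{ss}$, the equation with $j\ne s$ tends to $Q_{sj}/(s-j)=0$.

Full column rank is an open condition. So (S.8) forces $Q=0$ if we choose $y$ close to $x$ and then $\epsilon$ small. By (S.7), all $u_j$ vanish. Equation (S.5) then gives $\dot a_j(1/\rho)=0$ for all $\rho\in\Lambda_j$. Since $\dot a_j(0)=0$, we get $\dot a_j=0$. The equation $h=0$ of (2.2) gives $\dot w=0$.

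**Step 3: longer lags.** Let $Z_{\mathbf q}$ be the Zariski closure of the vectors $(\gamma(0),\dots,\gamma(L))$ of regular points of type $\mathbf q$, for a large $L$. It is irreducible. Its dimension equals the generic Jacobian rank, and also the transcendence degree of the autocovariances of a generic point.

Raising one $q_j$ by one enlarges $Z_{\mathbf q}$ strictly. Indeed, the Hankel determinant of size $N+1$ vanishes on $Z_{\mathbf q}$ but not on the larger variety. So the dimension rises by at least one. Starting from Step 2, induction gives $\dim Z_{\mathbf q}=d$ whenever $q_{\min}\ge K+1$. Lags $0,\dots,2N$ suffice, because they determine $\Delta$ and all later lags rationally through the Hankel system.

**Step 4: rivals.** Under (i), the field $\mathbb Q(\gamma)$ generated by the autocovariances has transcendence degree $d$. For a rival it lies in $\mathbb Q(\Phi')$, which has $d'\le d$ generators. Hence $d'=d$, $\Phi'$ is generic, and $\mathbb Q(\Phi')$ is a finite extension of $\mathbb Q(\gamma)$.

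Theorem 1 gives $N'=N$ and $q'_{\min}=q_{\min}$, so $K'=K$. Only finitely many types are possible. Rivals of one type define distinct embeddings of that finite extension into $\mathbb C$ over $\mathbb Q(\gamma)$, so there are finitely many of them.

For (ii), the autocovariances are algebraic over the coefficients of $\Delta$ and $\Theta$. The generic rank is thus at most $(2K-1)q+1$, which equals $d-(K-1)(K+1-q)$. Near a generic admissible point, the rank is constant and all real points are admissible. The constant rank theorem completes the proof. ∎

### S4. Proof of Theorem 3

By Theorem 2(i), it is enough to prove the following.

**Proposition.** *Let $\Phi,\Phi'$ be generic complex parameters with $K\ge2$ regimes and the same sequence $\gamma$. If $q_{\min}\ge10K^7$, they differ by a relabelling.*

Primes refer to the second model. By (S.3), $\Delta=\Delta'$ and $N=N'$. Let $\Bbbk$ be the algebraic closure of $\mathbb Q(P,P')$.

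The main difficulty is that $P'$ might depend on $\theta$. Steps 1 and 2 below exclude this by sending most AR roots to infinity at different speeds. Steps 3 and 4 then compare the two models directly. We need two more lemmas.

**Lemma 3.** *Let $P$ be generic, and fix $h$. Suppose that $P$, the non-zero polynomials $a_j$ $(j\ne h)$, and a space $U$ of Laurent polynomials with $\dim U\le u$ are defined over a field $\mathbb F$. Suppose that $a_h$ has at least $K(K-1+u)$ non-zero roots, and that all its non-zero roots are algebraically independent over $\mathbb F$. Then, for any integers $s_j$, the functions $z^{s_j}\Delta_j(a)$, $j\ne h$, are linearly independent modulo $U$.*

*Proof.* The conclusion is a Zariski-open, scale-invariant condition on the coefficients of $a_h$, defined over $\mathbb F$. So it suffices to find one example with exponents in the same range.

Choose $K-1+u$ non-zero points $z_\alpha$ such that $\Delta_h(z_\alpha)\ne0$ and all $\lambda_rz_\alpha$ are distinct. By interpolation and Lemma 1(a), the vectors $a_h(z_\alpha P)e_h$ can be prescribed freely. By Cramer's rule, so can all the values $\Delta_j(z_\alpha)$ with $j\ne h$. Choose these values so that the $K-1$ value vectors of the $z^{s_j}\Delta_j$ are independent modulo those of $U$. ∎

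**Levels and reductions.** Let $\zeta_1,\dots,\zeta_r$ be algebraically independent over $\Bbbk$, and let $s_1,\dots,s_r$ be integers. Adjoin a new transcendental $t$, and put $|x|=2^{\deg_tx}$ on $\Bbbk(\zeta_1t^{-s_1},\dots,\zeta_rt^{-s_r})(t)$. Extend this non-Archimedean absolute value to an algebraically closed field containing all quantities in use.

Call $\log_2|x|$ the *level* of $x$. We say that $\zeta_i$ has been *placed at level* $s_i$. The absolute value is trivial on $\Bbbk$, and the residues of the $\zeta_it^{-s_i}$ are algebraically independent over $\Bbbk$.

For $p=\sum_lp_lz^l$, the Gauss norm $\|p\|_s=\max_l|p_l|2^{ls}$ is multiplicative, and so extends to rational functions. For vectors we take the maximum over entries. For a polynomial, $\log_2\|p\|_s$ is piecewise linear in $s$, with left slope equal to the number of roots of level below $s$, including zero roots.

For rational $s$, the *reduction* of $p\ne0$ at level $s$ is obtained by scaling $p(t^sz)$ to unit norm and taking residues. It is defined up to a constant. For a polynomial, its non-zero roots are the residues of $\zeta t^{-s}$, where $\zeta$ runs over the roots of level $s$.

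Applying Lemma 1(c) to the reductions shows that reduction commutes with $\Delta$ and $\Delta_i$, and that
$$\|\Delta(a)\|_s=\prod_j\|a_j\|_s,\qquad\|\Delta_i(a)\|_s=\prod_{j\ne i}\|a_j\|_s. \tag{S.9}$$
In particular, $\Delta(a)$ and $\prod_ja_j$ have equally many roots below any level. We write $\propto$ for equality up to a non-zero constant.

**Lemma 4.** *Let $(P,\theta)$ and $(P',\theta')$ be as above, and let $w\ne0$ and $w'$ be any weights for which $f=f'$. Suppose that at most $c$ roots of $\Delta$ have level below $1$. Let $\bar a,\bar a'$ be the reductions at level $1$. Then*
$$\Delta(\bar a)\propto\Delta'(\bar a'),\qquad\sum_jp_j\Delta_j(\bar a)=\sum_jp'_j\Delta'_j(\bar a') \tag{S.10}$$
*for some polynomials $p_j,p'_j$ of degree at most $2(K+1)c$, not all zero. If $c=0$, we may take $p_j=0$ whenever $w_j=0$.*

*Proof.* The first relation follows from $\Delta=\Delta'$. Let $b_j=\prod(1-z/\zeta)$, over the roots of $a_j$ of level below $1$. Put
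$$\delta(z)=\prod_jb_j(z)\prod_r\prod_\zeta\{z-1/(\lambda_r\zeta)\},\qquad J_j=\delta W_j/b_j,$$
where $\zeta$ now runs over the roots of $\Delta$ of level below $1$. Then $\deg\delta\le(K+1)c$.

By Lemma 2(b), all finite poles of $J$ have level at most $-1$. So its expansion $J=\sum_lJ^{(l)}z^l$ at infinity satisfies $\|J\|_s=\max_l|J^{(l)}|2^{ls}$ for $s>-1$.

Scale column $j$ of $A$ by a constant of size $\|a_j\|_s^{-1}$. The resulting matrix has entries of norm at most one and, by (S.9), determinant of norm one. It is therefore an isometry, and $\|F\|_s=\max_j\|W_j\|_s/\|a_j\|_s$. Since $\|a_j\|_s=\|b_j\|_s$ for $s\le1$, we have $\|J\|_s=\|\delta\|_s\|F\|_s$ in that range.

The $\lambda_r$ and the entries of $\Pi_r$ lie in $\Bbbk$. Hence $\|F\|_s=\max_r\|F\Pi_r\|_s$, which is even in $s$ by Lemma 2(a). As $\|\delta\|_s$ is non-decreasing,
$$\|J\|_{1/2}\ge\|J\|_{-1/2}.$$
Suppose that the maximum defining $\|J\|_1$ is attained at a negative $l$. Then the maximum defining $\|J\|_{1/2}$ is also attained at a negative $l$, which gives $\|J\|_{-1/2}>\|J\|_{1/2}$, a contradiction.

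It follows that, whenever $\|J_j\|_1=\|J\|_1$, the reduction of $\delta W_j=b_jJ_j$ is a polynomial of degree at most $\deg\delta$. If $c=0$, it comes from the constant term $w_j$, which must then be non-zero. The same argument applies to the primed model, unless $w'=0$, in which case $W'=0$.

Finally, Lemma 2(c) gives
$$\sum_j\delta'\delta W_j\Delta_j=\sum_j\delta\delta'W'_j\Delta'_j .$$
The $j$th term on the left has norm $\|\delta'\Delta\|_1\|J_j\|_1$, and similarly on the right. Scale so that the largest of the $2K$ terms has norm one, and reduce. This gives (S.10). ∎

**Step 1: isolating one regime in each model.** Put $c=K(K-1)$ and $m=2K^3$. The $N$ roots of the $a_j$ are algebraically independent over $\mathbb Q(P)$, and $P'$ has $c$ free coordinates. So we can select $N-c$ roots that are algebraically independent over $\Bbbk$. Call them *free*, and place them at level $1$.

Lemma 4 gives (S.10), with degrees at most $2(K+1)c=m-2K$. The $\bar a_j$ have the residues of the free roots among their roots, and we again call these free. They have at most $c$ other roots in total.

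We now work over the residue field, with a new absolute value. Place the free roots as follows.

- At level $0$, place $3mj$ roots of $\bar a_j$, for each $j$.
- Divide the levels $1,\dots,2K^2m$ into $2Km$ *rounds* of $K$ consecutive levels. At the $i$th level of each round, place $m$ roots of $\bar a_i$ and one root of every other $\bar a_j$.
- Place the remaining free roots at level $2K^2m+1$.

There are enough roots, because $c+3mK+2Km(m+K-1)\le10K^7$.

For $p_j\ne0$, let $\psi_j(s)=\log_2\|p_j\Delta_j(\bar a)\|_s$. By (S.9), for $i<j$ the slope of $\psi_i-\psi_j$ on $[1,2K^2m]$ is at least
$$3m-(m-1)-c-(m-2K)>0.$$
So $\max_j\psi_j$ has a unique maximizing index except at no more than $K-1$ points of this interval.

Mark these points. Also mark the levels of the non-free roots of the $\bar a_j$, and of the roots of the non-zero $p_j$ and $p'_j$. At most $K-1+c+2K(m-2K)<2Km$ points are marked. Hence the interval spanned by some round contains none of them.

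On that interval a single index $i$ maximizes $\psi_j$; if all $p_j$ vanish, take any $i$. Reduce (S.10) at the $i$th level of this round, and denote the reductions by $\tilde a,\tilde a'$. The non-zero $p_j,p'_j$ reduce to monomials, so
$$\Delta(\tilde a)\propto\Delta'(\tilde a'),\qquad\alpha_0z^{s_0}\Delta_i(\tilde a)=\sum_j\alpha_jz^{s_j}\Delta'_j(\tilde a'), \tag{S.11}$$
with the constants $\alpha_j$ not all zero. Each $\tilde a_j$ is a power $z^{l_j}$ times a polynomial with non-zero roots. That polynomial has degree $m$ if $j=i$ and degree one otherwise. These $m+K-1$ roots are algebraically independent over $\Bbbk$.

By Lemma 1(c), the $\tilde a'_j$ also have $m+K-1$ non-zero roots in total, and these too are algebraically independent over $\Bbbk$. Some $\tilde a'_h$ has at least $2K^2$ of them.

Let $U$ be spanned by $z^{s_h}\Delta'_h(\tilde a')$ and the $K$ consecutive monomials that support $z^{s_0}\Delta_i(\tilde a)$. This space is defined over the field generated by $\Bbbk$ and the roots of the $\tilde a'_j$, $j\ne h$. Lemma 3, applied to the primed model with $u=K+1$, shows that $\alpha_j=0$ for $j\notin\{0,h\}$. Consequently,
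$$\Delta(\tilde a)\propto\Delta'(\tilde a'),\qquad z^{s_0}\Delta_i(\tilde a)\propto z^{s_h}\Delta'_h(\tilde a'). \tag{S.12}$$

**Step 2: the entries of $P$ lie in $\mathbb F=\mathbb Q(P')$.** View each $\tilde a_j$ as a point of the projective space of polynomials with exponents in its range. Consider the points of the product for which (S.12) holds with some non-zero $\tilde a'_j$ of degrees at most $q'_j$. They form a Zariski-closed set defined over $\Bbbk$, because projection along a projective variety is closed. This set contains a point that is generic over $\Bbbk$, so it is the whole product.

We may therefore fix $j\ne i$ and $l\in\{l_i,\dots,l_i+K+1\}$, and take
$$\tilde a_i=z^l,\qquad\tilde a_j=z^{l_j}(1+z),\qquad\tilde a_r=z^{l_r}\quad(r\ne i,j).$$
Then $\Delta(\tilde a)$ and $\Delta_i(\tilde a)$ each have exactly one non-zero root. With $\mathbf l$ the vector of lowest exponents, the ratio of these roots is
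$$\frac{M(\mathbf l+e_j)\,M_i(\mathbf l)}{M(\mathbf l)\,M_i(\mathbf l+e_j)}. \tag{S.13}$$
By (S.12) and Lemma 1(c), one $\tilde a'_{j'}$ with $j'\ne h$ has exactly one non-zero root, and the others are monomials. So (S.13) equals an expression of the same form in $P'$, and it belongs to $\mathbb F$.

Put $v_r=P^{l_r}e_r$. Let $\omega_i(x)$ be $\det[v_1,\dots,v_K]$ with $v_i$ replaced by $x$. For $j\ne i$, define $\omega_j(x)$ by also replacing $v_j$ with $Pv_j$. Let $X$ be the linear map with coordinates $\omega_r(x)/\omega_r(\mathbf 1)$.

By Lemma 1(b), $Xv_j$ is a non-zero multiple of $e_j$ for $j\ne i$, and $(Xv_i)_i\ne0$. Thus $X$ is invertible, and $X\mathbf 1=\mathbf 1$. Moreover, (S.13) equals $(XP^le_i)_j/(XP^le_i)_i$.

Hence the projective points $[XP^le_i]$ are defined over $\mathbb F$ for $K+2$ consecutive values of $l$. By Lemma 1(a), the first $K+1$ of them form a projective frame, as do the last $K+1$. The matrix $T=XPX^{-1}$ maps the first frame to the second, so it is a multiple of a matrix over $\mathbb F$. Since $T\mathbf 1=\mathbf 1$, it is itself defined over $\mathbb F$.

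Each $Xe_r=T^{-l_r}Xv_r$ is now a multiple of a vector over $\mathbb F$. These $K$ vectors form a basis and sum to $\mathbf 1$, so the multipliers lie in $\mathbb F$. Thus $X$ and $P=X^{-1}TX$ are defined over $\mathbb F$.

Both $\mathbb Q(P)$ and $\mathbb Q(P')$ have transcendence degree $K(K-1)$. It follows that $\Bbbk$ is the algebraic closure of either field.

**Step 3: the cofactors span the same space.** Each of $\theta$ and $\theta'$ is now algebraically independent over $\Bbbk$. Let $\Bbbk_1$ be the algebraic closure of $\Bbbk(\theta)$. It contains $\theta'$ by Lemma 1(c), and the $w_j$ are algebraically independent over it. Lemma 3, with $U$ spanned by $\Delta_h$ for a regime $h$ of largest order, shows that the $\Delta_j$ are linearly independent. The same holds for the $\Delta'_j$.

By linearity in the weights, $f=\sum_jw_jf_j=\sum_jw'_jf'_j$ with $f_j,f'_j\in\Bbbk_1(z)$. Clear denominators, and apply to the coefficients a $\Bbbk_1$-linear functional sending $w_i$ to one and the other $w_j$ to zero. This expresses $f_i$ as a linear combination of the $f'_j$.

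Place all roots of the $a_j$ at level $1$, and apply Lemma 4 with $c=0$ and $w=e_i$. By Lemma 1(c), the coefficients of $a_j(tz)$ and $a'_j(tz)$ are algebraic over the trivially valued field generated by $\Bbbk$ and the $\zeta/t$. These polynomials can therefore be identified with their own reductions.

So (S.10) says that $\Delta_i,\Delta'_1,\dots,\Delta'_K$ are linearly dependent. This holds for every $i$. Hence there is an invertible matrix $G$ over $\Bbbk_1$ with
$$\Delta'_j=\sum_iG_{ji}\Delta_i,\qquad\text{that is,}\qquad A'^{-1}\mathbf 1=GA^{-1}\mathbf 1. \tag{S.14}$$

**Step 4: $G$ is a permutation matrix.** Put $H=A'GA^{-1}$. Then $H[A\ \mathbf 1]=[A'G\ \mathbf 1]$. By (S.4), the matrix $[A\ \mathbf 1]$ has a polynomial right inverse, so $H$ is polynomial. By (S.1),
$$\deg H\le\max\{q'_j-q_i:\ G_{ji}\ne0\}. \tag{S.15}$$

For a regime $h$, let $b\in\Bbbk_1[z]$ satisfy $b(0)=0$ and $\deg b\le q_h$. Let $\partial_b$ be the $\Bbbk$-derivation of $\Bbbk_1$ with $\partial_ba_h=b$ and $\partial_ba_r=0$ for $r\ne h$, acting on coefficients. It depends linearly on $b$.

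We first show that $\deg H<2K$. Fix $j$, choose $i$ of least order among those with $G_{ji}\ne0$, and take any $h\ne i$. The $b$ for which $\partial_b$ annihilates row $j$ of $G$ form a subspace of codimension at most $K$. Their degrees therefore include all but at most $K$ of $1,\dots,q_h$.

For such a $b$, monic of degree $l$, differentiate (S.14). The coefficient of $z^{N-q_i-q_h+l}$ in $\partial_b\Delta'_j$ is $\omega(P^le_h)$, for a linear functional $\omega$ that does not depend on $b$ or $l$. This functional is a non-trivial combination of the determinants $M_r(\mathbf q)$, $r\ne h$, regarded as functions of their $h$th column. These are linearly independent because $M_h(\mathbf q)\ne0$. So $\omega\ne0$, and by Lemma 1(a) it vanishes on at most $K-1$ of the vectors $P^le_h$.

Some $l>q_h-2K$ therefore gives a non-zero coefficient. Since $\deg\partial_b\Delta'_j\le N-q'_j$, we obtain $q'_j-q_i<2K$, and (S.15) gives the bound on $\deg H$.

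Thus $H$ has at most $2K^3$ coefficients, among them the entries of $G=H(0)$. For any $h$ we have $q_h>2K^3$, so some $b\ne0$ satisfies $\partial_bH=0$. Differentiating $A'=HAG^{-1}$ gives
$$\partial_bA'=\{H(z)\,b(zP)e_h\}\,e_h^\top G^{-1},$$
and the vector in braces is non-zero.

In column $j$ of $\partial_bA'$, the coefficient of $z^l$ is a multiple of $P'^le_j$. As $P'$ is invertible, two non-zero columns cannot be constant multiples of each other. Hence row $h$ of $G^{-1}$ has exactly one non-zero entry, for every $h$. At $z=0$, (S.14) gives $G\mathbf 1=\mathbf 1$. So $G$ is a permutation matrix.

Relabel the primed regimes so that $G=I$. Comparing degrees in (S.14) gives $\mathbf q'=\mathbf q$. By (S.15), $H=H(0)=I$, so $A'=A$. The coefficient of $z$ gives $P'=PD$ with $D$ diagonal, and $P'\mathbf 1=\mathbf 1$ forces $D=I$. Hence $P'=P$ and $\theta'=\theta$. Finally, the $f_j$ are linearly independent by the full Jacobian rank proved in S3, so $w'=w$. ∎

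### S5. Proof of Corollary 1

The true vector $\boldsymbol\gamma$ has transcendence degree $d$. Suppose that it lies in $Z_{\mathbf q'}\subset\mathbb C^{L+1}$ for a listed type with $d'\le d$. Then it is a generic point of that variety. So it has a regular complex preimage $\Phi'$, and every such preimage is generic with $d'=d$.

The two functions $F_+\mathbf 1$ are ratios of polynomials of degree at most $L/2$, and they agree through order $L$. They are therefore equal. Hence $N'=N$ and $K'=K$, and the Proposition shows that $\Phi'$ is a relabelling of $\Phi$.

Every other listed type with $d'\le d$ thus lies at a positive distance from $\boldsymbol\gamma$. With probability tending to one, its criterion exceeds a fixed multiple of $n$. Types with $d'>d$ have criterion at least $(d+1)\log n$, while the true parameter attains $d\log n+O_p(1)$. So the true type is selected with probability tending to one, and $\boldsymbol\gamma(\widehat\Phi)-\boldsymbol\gamma=O_p(n^{-1/2})$.

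The map from regular points of type $\mathbf q$ to $Z_{\mathbf q}$ is dominant and generically finite. It is therefore a finite unramified covering over a smooth, non-empty Zariski-open subset defined over $\mathbb Q$. This subset contains the generic point $\boldsymbol\gamma$, whose fibre consists of relabellings of $\Phi$. The local inverses are Lipschitz, which gives the stated rate. ∎
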